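# Optimal $L_2$ Rates for Instrumental Variable Regression without Identification or Closedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the least norm solution of a nonparametric instrumental variable problem can be estimated when a class $\mathcal H$ contains the solution and a class $\mathcal G$ contains a Lagrange multiplier. The guarantee of Bennett et al. (2023a) for this model charges equally for both classes. Under the same assumptions, we give an estimator that pays much less for a rich multiplier class. For finite classes, only the smaller class incurs the fourth-root rate. For entropy exponents $p$ and $q$, the rate improves from $n^{-1/\max\{4,2p,2q\}}$ to $n^{-1/\max\{4,\,2p,\,q,\,4+p-2p/q\}}$. We prove matching lower bounds in every regime, up to a logarithm on one boundary. We also address their question of whether $n^{-\alpha/(2d)}$ is optimal for Sobolev balls of smoothness $\alpha<d/2$. For designs with bounded marginal densities it is not: the minimax rate is the ordinary regression rate $n^{-\alpha/(2\alpha+d)}$.

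## 1 Introduction

Instrumental variable (IV) models are a basic tool in econometrics, causal inference and reinforcement learning. In the nonparametric version (Newey and Powell, 2003), one observes independent copies of a regressor $X$, an outcome $Y$ and an instrument $Z$, and seeks $h$ with
$$\mathbb E[Y-h(X)\mid Z]=0 .$$
The operator $\mathcal Th=\mathbb E[h(X)\mid Z]$ is unknown and need not be injective, so the usual target is the solution $h_0$ of least $L_2$ norm.

Most guarantees that allow general function classes need either a model for $\mathcal T$ or a closedness condition, which places the image of a whole class under $\mathcal T$ or its adjoint $\mathcal T^*$ inside a second class. Bennett et al. (2023a) avoid both. They assume only that $h_0\in\mathcal H$ and that $\mathcal T^*g_0=h_0$ for some $g_0\in\mathcal G$. Their estimator is
$$\hat h_{\rm mn}\in\arg\min_{h\in\mathcal H}\max_{g\in\mathcal G}\ \mathbb E_n\big[\tfrac12h(X)^2+(Y-h(X))g(Z)\big].$$
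Their main theorem bounds its $L_2$ error, at a fixed confidence level, by a multiple of
$$\sqrt{\mathfrak R_n(\mathcal H)+\mathfrak R_n(\mathcal G)}+n^{-1/4},\tag{1}$$
where $\mathfrak R_n$ denotes Rademacher complexity.

This leaves two issues. First, $g_0$ solves an ill-posed equation and is typically rougher than $h_0$. A credible $\mathcal G$ is therefore large, and it dominates (1). Second, the authors leave open whether the rate that (1) gives for Sobolev balls is optimal. Table 1 summarizes our answers.

**Table 1.** $L_2$ rates without identification or closedness. Here $N_-$ and $N_+$ are the smaller and larger of $|\mathcal H|$ and $|\mathcal G|$. Each rate in the last column has a matching lower bound. Logarithms at $\max\{p,q\}=2$ are omitted. In the last row, our result assumes bounded marginal densities.

| Classes | Bennett et al. (2023a) | This work |
|---|---|---|
| Finite | $(\log N_+/n)^{1/4}$ | $(\log N_-/n)^{1/4}+(\log N_+/n)^{1/2}$ |
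| Entropy exponents $p,q$ | $n^{-1/\max\{4,2p,2q\}}$ | $n^{-1/\max\{4,\,2p,\,q,\,4+p-2p/q\}}$ |
| Sobolev or Hölder balls, $\alpha<d/2$ | $n^{-\alpha/(2d)}$ | $n^{-\alpha/(2\alpha+d)}$ |

The first two improvements rest on the fact that the equation $\mathcal T^*g=h$ does not involve $Y$. We use one part of the sample to match each candidate $h$ with a single multiplier, a step whose error admits a fast bound. Only the matched multipliers then meet the outcome noise. The third improvement comes from also testing $\mathcal T^*g=h$ at resolutions much finer than those at which $h_0$ can be estimated.

Section 2 states the model and Section 3 defines the estimator. Section 4 explains why it identifies $h_0$. Section 5 contains the upper and lower bounds, Section 6 compares them with earlier guarantees, and Section 7 concludes. Proofs are in the appendices.

### 1.1 Related Works

Minimax rates are known for IV models in which the operator is tied to a smoothness scale or a kernel (Chen and Reiss, 2011; Meunier et al., 2024; Kim et al., 2025). We impose no such link. For general classes, Dikkala et al. (2020) and Bennett et al. (2022, 2023b) use closedness, while Li et al. (2024) and Ghassami et al. (2025) estimate the operator. Tan and Syrgkanis (2026) make estimators of both kinds adaptive to the source exponent. The closest work is Bennett et al. (2023a), whose model and Lagrangian we adopt. Related Lagrangian arguments appear in offline reinforcement learning (Zhan et al., 2022; Huang and Jiang, 2022).

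Several of our ingredients are borrowed. Choosing instruments on a separate sample is the idea of split-sample IV (Angrist and Krueger, 1995). Quadratic offsets are studied by Liang et al. (2015), and selection from a cover by Rakhlin et al. (2017). We separate the two complexities with the chain rule of Maurer (2014). Quadratic tests and mixture lower bounds follow the methods in Ingster and Suslina (2003). Robins et al. (2008) use U-statistics at very fine resolution to control bias, and the confidence dependence in our Lemma 2 parallels that of Diakonikolas et al. (2018) for identity testing.

## 2 Problem Setup

Let $r_0=\mathbb E[Y\mid Z]$ and recall that $\mathcal T^*g=\mathbb E[g(Z)\mid X]$. We write $\|\cdot\|$ for the $L_2$ norm under the data distribution and usually omit the arguments $X$ and $Z$.

**Assumption 1 (Existence and boundedness).** The equation $\mathcal Th=r_0$ has a solution. The outcome $Y$ and all functions in $\mathcal H$ and $\mathcal G$ are bounded by one in absolute value.

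**Assumption 2 (Realizability of the solution).** $h_0\in\mathcal H$.

**Assumption 3 (Source condition with a realizable multiplier).** Some $g_0\in\mathcal G$ satisfies $\mathcal T^*g_0=h_0$.

Up to a common rescaling, these are the assumptions behind (1). The range of $\mathcal T^*$ is orthogonal to the null space of $\mathcal T$, so
$$\mathcal Th=r_0\ \text{ and }\ h=\mathcal T^*g\quad\Longrightarrow\quad h=h_0.\tag{2}$$

We split the data into folds of $n$ observations each and write $\mathbb E_a$ for the average over fold $a$. We use two folds, or four in Section 5.2, which affects only constants. Applied to a fitted function, $\mathbb E$ integrates over a fresh observation. Throughout, suprema are assumed measurable and separable, and minima are assumed attained. Constants hidden in $\lesssim$ are universal, except that they may depend on the class parameters $p,q,\alpha,d,A$ once these are introduced.

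## 3 Screened Instrumental Variable Regression

The estimator takes as input *anchors* $h_1,\dots,h_N\in\mathcal H$ and nonempty sets $\mathcal G_1,\dots,\mathcal G_N\subset\mathcal G$.

**Screening.** On the first fold, measure the violation of $\mathcal T^*g=h$ by
$$S(h,g)=\sup_{f\in\mathcal H-\mathcal H}\mathbb E_1\big[f(g-h)-\tfrac18f^2\big]\ \ge 0 .$$
For each anchor, choose $g_j\in\arg\min_{g\in\mathcal G_j}S(h_j,g)$ and put $S_j=S(h_j,g_j)$.

**Validation.** On the second fold, compute $V_j=\mathbb E_2[\frac12h_j^2+(Y-h_j)g_j]$ and return
$$\hat h=h_{\hat\jmath},\qquad \hat\jmath\in\arg\max_{1\le j\le N}\,(V_j-S_j).\tag{3}$$

Unless stated otherwise, $\mathcal G_j=\mathcal G$, and the anchors form a smallest $\epsilon$-cover of $\mathcal H$ in the seminorm $(\mathbb E_1f^2)^{1/2}$. We let $N_\epsilon$ be a deterministic bound on the size of this cover, for example the sup-norm covering number. For finite $\mathcal H$, every element can serve as an anchor.

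## 4 Identification by Penalized Lagrangian Values

Let $L(h,g)=\mathbb E[\frac12h^2+(Y-h)g]$. Since $\mathbb E[Yg]=\mathbb E[h_0g]$, completing the square gives
$$L(h,g)=\tfrac12\|h_0\|^2-\tfrac12\|h-h_0\|^2-\mathbb E[(h-h_0)(g-h)].$$
If $h_0\in\mathcal H$, the population version of $L-S$ is therefore at most $\frac12\|h_0\|^2-\frac38\|h-h_0\|^2$ on $\mathcal H\times\mathcal G$. At $(h_0,g_0)$ it equals $\frac12\|h_0\|^2$. Maximizing it thus identifies $h_0$, and a poor multiplier cannot make a poor anchor look good.

The sample version of this argument involves the offset process
$$\Omega=\max_{a=1,2}\ \sup_{f\in\mathcal H-\mathcal H,\ w\in\mathcal H\cup\mathcal G}\Big\{|(\mathbb E_a-\mathbb E)[fw]|-\tfrac1{64}\|f\|^2\Big\}\ \ge0 .$$

**Theorem 1 (Deterministic error bound).** Suppose Assumption 1 holds, and let the anchors and the sets $\mathcal G_j$ be arbitrary. For every $h^\dagger\in\mathcal H$, every anchor $h_j$ and every $g^\dagger\in\mathcal G_j$,
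$$\|\hat h-h_0\|^2\lesssim\|h^\dagger-h_0\|^2+\|h_j-h^\dagger\|^2+\|\mathcal T^*g^\dagger-h_0\|^2+B+M+\Omega,$$
where
$$B=\max_{1\le i\le N}|\mathbb E[(h^\dagger-h_0)(g_i-h_i)]|,\qquad M=\max_{1\le i\le N}|(\mathbb E_2-\mathbb E)[(Y-h^\dagger)g_i]| .$$

The only supremum over all of $\mathcal G$ is $\Omega$, which is localized by its offset. The unlocalized term $M$ involves only the screened multipliers. The bias $B$ vanishes when $h^\dagger=h_0$.

## 5 Finite Sample Guarantees

### 5.1 General Function Classes

Let $\xi_i$ be independent uniform signs, $\gamma_i$ independent standard normals, and $W_i=(X_i,Z_i)$. Define the Rademacher complexity and the worst-case Gaussian complexity by
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_if(W_i)\Big|,\qquad \mathfrak G_n(\mathcal F)=\sup_{u_1,\dots,u_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\gamma_if(u_i)\Big| .$$
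Let $\mathfrak R_n(\mathcal G;N)$ be the supremum of $\mathfrak R_n$ over subsets of $\mathcal G$ with at most $N$ elements. It is at most $\min\{\mathfrak R_n(\mathcal G),\sqrt{2\log(2N)/n}\}$. Finally, put
$$\mathcal F_r=\{sf:\ s\in[0,1],\ f\in\mathcal H-\mathcal H,\ \|sf\|\le r\},\qquad \varphi(r)=\mathbb E\sup_{f\in\mathcal F_r}\Big|\frac1n\sum_{i=1}^n\gamma_if(X_i)\Big|,$$
and let $\nu_n>0$ be a critical radius of $\mathcal H$, meaning that $\varphi(\nu_n)\le\nu_n^2$.

**Theorem 2 ($L_2$ error).** Suppose Assumptions 1 and 2 hold. Let $\rho=\inf_{g\in\mathcal G}\|\mathcal T^*g-h_0\|$, which is zero under Assumption 3. With probability at least $1-\delta$,
$$\|\hat h-h_0\|\lesssim\rho+\epsilon+\nu_n+\mathfrak G_n(\mathcal H\cup\mathcal G)+\sqrt{\mathfrak R_n(\mathcal G;N_\epsilon)}+\Big(\frac{\log(2/\delta)}n\Big)^{1/4}.$$
The bound also holds with $\nu_n+\mathfrak G_n(\mathcal H\cup\mathcal G)$ replaced by $\sqrt{\mathfrak R_n(\mathcal H)+\mathfrak R_n(\mathcal G)}$.

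The second form with $\epsilon=n^{-1/4}$ recovers (1). In the first form, the complexity of the full class $\mathcal G$ appears without a square root. The square root applies only to subsets no larger than a cover of $\mathcal H$.

**Corollary 1 (Finite classes).** Suppose Assumptions 1–3 hold and all elements of $\mathcal H$ are anchors. With probability at least $1-\delta$,
$$\|\hat h-h_0\|\lesssim\Big(\frac{\log(2N_-/\delta)}n\Big)^{1/4}+\Big(\frac{\log N_+}n\Big)^{1/2}.$$

For nonparametric classes, suppose that the sup-norm covering numbers satisfy
$$\log\mathcal N(u,\mathcal H)\le Au^{-p},\qquad\log\mathcal N(u,\mathcal G)\le Au^{-q}\qquad(0<u\le1),\tag{4}$$
and define
$$\kappa=\max\{4,\ 2p,\ q,\ 4+p-2p/q\}.$$

**Corollary 2 (Nonparametric classes).** Suppose Assumptions 1–3 and (4) hold, and take $\epsilon=n^{-1/\kappa}$. With probability at least $1-\delta$,
$$\|\hat h-h_0\|\lesssim n^{-1/\kappa}+(\log(2/\delta)/n)^{1/4}.$$
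If $\max\{p,q\}=2$, the first term is multiplied by $\sqrt{\log(en)}$.

This is polynomially faster than the rate from (1) whenever $q>\max\{2,p\}$. For $(p,q)=(1,4)$, it improves $n^{-1/8}$ to $n^{-2/9}$.

### 5.2 Sobolev and Hölder Balls

For $p=q>2$, Corollary 2 gives the same rate as (1). Smoothness classes allow a further improvement.

**Assumption 4 (Smoothness classes).** Let $\alpha>0$ and $p=d/\alpha$.

1. $X$ has a Lebesgue density on $[0,1]^d$ that is bounded above by $A$.
2. $\mathcal H$ lies in a Hölder or $L_2$-Sobolev ball of smoothness $\alpha$ and radius $A$.
3. For each $u\in(0,1]$, we are given a map $\pi_u:\mathcal G\to\mathcal G$ that takes at most $\exp(Au^{-p})$ values and satisfies $\|g-\pi_ug\|\le u$.

Part 3 holds under (4) with $q\le p$. It also holds for a Sobolev ball with the same ratio $d/\alpha$ when $Z$ has a bounded density. Assumption 4 does not restrict the dependence between $X$ and $Z$.

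We run (3) on finite $\epsilon$-covers of both classes. The obstacle is the bias $B$ in Theorem 1, for which Cauchy–Schwarz gives only $O(\epsilon)$. The following tests reduce it to $O(\epsilon^2)$.

Write $\|\cdot\|_\lambda$ for the Lebesgue $L_2$ norm. Let $\mathcal V_\ell$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on the $k_\ell=2^{\ell d}$ dyadic cubes of side $2^{-\ell}$. Let $\Pi_\ell$ be the Lebesgue-orthogonal projection onto $\mathcal V_\ell$, and let $K_\ell$ be its kernel. We use two classical facts about the balls in Assumption 4 (Birman and Solomjak, 1967). First,
$$\|h-\Pi_\ell h\|_\lambda\lesssim2^{-\ell\alpha}\qquad(h\in\mathcal H).\tag{5}$$
Second, there are maps $\pi_u:\mathcal H\to\mathcal H$ that take at most $\exp(Cu^{-p})$ values and satisfy $\|h-\pi_uh\|_\lambda\le u$.

Set $\epsilon=n^{-1/\max\{4,2+p\}}$, and let $\ell_0$ be the least integer with $2^{-\ell_0\alpha}\le\epsilon$. For $\ell_0\le\ell\le2\ell_0$, define
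$$x_\ell=2^{(\ell-\ell_0)\alpha},\qquad\tau_\ell=\epsilon x_\ell^\theta,\qquad\theta=\frac p{p+4},$$
$$U_\ell(w)=\frac1{n^2}\sum_{i\in\text{fold }3}\ \sum_{i'\in\text{fold }4}w(W_i)\,w(W_{i'})\,K_\ell(X_i,X_{i'}).$$
A pair $(h,g)\in\pi_\epsilon\mathcal H\times\pi_\epsilon\mathcal G$ *passes* if
$$U_\ell(\pi_{\tau_\ell}g-\pi_{\tau_\ell}h)\le C_*\tau_\ell^2\qquad\text{for all }\ell_0\le\ell\le2\ell_0 .$$
Here $C_*$ is a sufficiently large constant depending on $\alpha,d,A$, and $\pi_u=\pi_1$ for $u>1$.

Let $\tilde h$ be the estimator (3) for the classes $\pi_\epsilon\mathcal H$ and $\pi_\epsilon\mathcal G$. Its anchors are the functions $h$ that occur in a passing pair, and $\mathcal G_j$ is the set of passing partners of $h_j$. If no pair passes, $\tilde h$ is any element of $\mathcal H$.

**Theorem 3 (Smoothness classes).** Under Assumptions 1–4, with probability at least $1-\delta-C/n$,
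$$\|\tilde h-h_0\|\lesssim n^{-\alpha/(2\alpha+d)}+(\log(2/\delta)/n)^{1/4}.$$
If $\alpha=d/2$, the first term is multiplied by $\sqrt{\log(en)}$.

### 5.3 Lower Bounds

Consider the distributions that satisfy Assumptions 1–3 and under which $X$ and $Z$ are each uniform on a unit cube. We say that $(\mathcal H,\mathcal G)$ *forces error $a$* if every estimator based on $n$ observations has $L_2$ error at least $a$, with probability at least $1/4$, under one of these distributions.

**Theorem 4 (Optimality).** The following hold with constants $c>0$ that do not depend on $n$.

(a) For all integers $N_{\mathcal H},N_{\mathcal G}\ge2$, with minimum $N_-$ and maximum $N_+$, there are classes of at most these sizes that force error
$$c\min\{1,\ (\log N_-/n)^{1/4}+(\log N_+/n)^{1/2}\}.$$
Here $c$ is universal.

(b) For all $p,q>0$, there are classes that do not depend on $n$, satisfy (4) for some $A$, and force error $cn^{-1/\kappa}$.

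(c) Let $p\le q$. Let $\mathcal H$ and $\mathcal G$ consist of the functions bounded by one in Hölder or Sobolev balls on $[0,1]^d$ of smoothness $d/p$ and $d/q$, respectively. They force error $cn^{-1/\max\{4,\,4+p-2p/q\}}$.

Parts (a) and (b) match Corollaries 1 and 2. Part (c) with $p=q$ matches Theorem 3. For two balls of smoothness $\alpha$ and designs with bounded marginal densities, the minimax rate is therefore
$$\max\{n^{-1/4},\ n^{-\alpha/(2\alpha+d)}\},$$
up to $\sqrt{\log n}$ at $\alpha=d/2$. Comparing this with part (b) shows that entropy bounds alone do not determine the rate for a given pair of classes, even with uniform marginals.

## 6 Discussions

### 6.1 Comparison to Bennett et al. (2023a)

Corollaries 1 and 2 use the same assumptions as (1). A sharper analysis of $\hat h_{\rm mn}$ could not yield Corollary 1, as the next result shows.

**Proposition 1.** Let $J\to\infty$ with $\log J=o(n)$. There are instances of Assumptions 1–3 with $|\mathcal H|=2$ and $|\mathcal G|=J+1$ in which, with probability tending to one,
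$$\|\hat h_{\rm mn}-h_0\|=2^{-1/2}(\log J/n)^{1/4}.$$

The dependence on misspecification also improves. If $\mathcal G$ contains a function within $\epsilon_g$ of a true multiplier, their bound increases by order $\sqrt{\epsilon_g}$. The corresponding term in Theorem 2 is $\rho\le\epsilon_g$, and it remains meaningful when no exact multiplier exists.

### 6.2 Comparison to Later Estimators

At the source exponent used here, Bennett et al. (2023b) obtain $L_2$ error $\delta_n^{1/2}$ under closedness. Li et al. (2024) obtain $\delta_n^{1/3}$ with a realizable model for the conditional density. In each case $\delta_n$ bounds the critical radii of all the classes involved, so the richest class sets the rate. Tan and Syrgkanis (2026) match these rates adaptively. Those works cover other source exponents, which we do not, and their auxiliary classes serve a different purpose. Their guarantees do not apply under Assumptions 1–3 alone.

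## 7 Conclusion

Screening multipliers before validating the Lagrangian gives optimal dependence on each of the two classes. Adding fine-scale tests gives the minimax rate for equally smooth Sobolev or Hölder balls under bounded marginal densities. Our estimators search over covers, and we make no claim of computational efficiency. It remains open to remove the boundary logarithms, to treat smoothness classes without a density bound, and to find the exact rate for every pair of unequal smoothness indices.

## A Proof in Section 4

### A.1 Proof of Theorem 1

Put $b=h^\dagger-h_0$ and $f_i=h_i-h^\dagger\in\mathcal H-\mathcal H$.

**First step: screening.** If $f=h'-h''$ with $h',h''\in\mathcal H$, then $f^2=fh'-fh''$. So for $h\in\mathcal H$ and $g\in\mathcal G$, the definition of $\Omega$ gives
$$\max\big\{|(\mathbb E_1-\mathbb E)f^2|,\ |(\mathbb E_1-\mathbb E)[f(g-h)]|\big\}\le\tfrac1{32}\|f\|^2+2\Omega.\tag{6}$$
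The empirical and population means of $f(g-h)-f^2/8$ thus differ by at most $\|f\|^2/16+3\Omega$. Applying this to $\pm f$ yields
$$|\mathbb E[f(g-h)]|\le S(h,g)+\tfrac3{16}\|f\|^2+3\Omega.\tag{7}$$
Since $\mathbb E[f(g-h)]=\mathbb E[f(\mathcal T^*g-h)]$, it also yields
$$S(h,g)\le\sup_{s\ge0}\big\{s\|\mathcal T^*g-h\|-\tfrac1{16}s^2\big\}+3\Omega=4\|\mathcal T^*g-h\|^2+3\Omega.\tag{8}$$

**Second step: validation.** We have the pointwise identity
$$\tfrac12h_i^2+(Y-h_i)g_i=\tfrac12(h^\dagger)^2+(Y-h^\dagger)g_i+f_i\big(\tfrac12h_i+\tfrac12h^\dagger-g_i\big).$$
The second term on the right has population mean
$$-\mathbb E[bg_i]=-\mathbb E[bh^\dagger]-\mathbb E[bf_i]-\mathbb E[b(g_i-h_i)],$$
and its average over fold 2 is within $M$ of this value. The third term has population mean $-\frac12\|f_i\|^2-\mathbb E[f_i(g_i-h_i)]$, and its average is within $\|f_i\|^2/32+2\Omega$ of this value.

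Let $c_0=\frac12\mathbb E_2(h^\dagger)^2-\mathbb E[bh^\dagger]$, which does not depend on $i$. Using (7) and $|\mathbb E[bf_i]|\le8\|b\|^2+\|f_i\|^2/32$, we get
$$\big|V_i-c_0+\tfrac12\|f_i\|^2\big|\le S_i+\tfrac14\|f_i\|^2+\eta,\qquad\eta=8\|b\|^2+B+M+5\Omega .$$

**Third step: comparison.** By (3),
$$c_0-\tfrac14\|f_{\hat\jmath}\|^2+\eta\ \ge\ V_{\hat\jmath}-S_{\hat\jmath}\ \ge\ V_j-S_j\ \ge\ c_0-\tfrac34\|f_j\|^2-2S_j-\eta .$$
Hence $\|f_{\hat\jmath}\|^2\le3\|f_j\|^2+8S_j+8\eta$. Since $g^\dagger\in\mathcal G_j$, (8) gives
$$S_j\le S(h_j,g^\dagger)\le4\big(\|\mathcal T^*g^\dagger-h_0\|+\|b\|+\|f_j\|\big)^2+3\Omega .$$
The theorem follows from $\hat h-h_0=f_{\hat\jmath}+b$. ∎

## B Proofs in Section 5.1

**Lemma 1.** Let $t=\log(4/\delta)$. Each of the following holds with probability at least $1-\delta/2$:

(i) $\Omega\lesssim\nu_n^2+\mathfrak G_n(\mathcal H\cup\mathcal G)^2+t/n$;

(ii) $\Omega\lesssim\mathfrak R_n(\mathcal H)+\mathfrak R_n(\mathcal G)+\sqrt{t/n}$;

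(iii) $\Omega\lesssim(\log N_++t)/n$, if both classes are finite.

*Proof.* Let $\mathcal W=\mathcal H\cup\mathcal G$. For (i), we first show that for any points $u_i$ and any unit vector $a\in\mathbb R^n$,
$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_i\gamma_ia_iw(u_i)\Big|\le2\sqrt n\,\mathfrak G_n(\mathcal W).\tag{9}$$
Choose integers $m_i\ge na_i^2$ with sum $2n$. The left side of (9) is convex and even in each $a_i$, so it does not decrease when $a_i$ is replaced by $\sqrt{m_i/n}$. The variable $\sqrt{m_i}\gamma_i$ is distributed as a sum of $m_i$ independent standard normals. We thus obtain $n^{-1/2}$ times a Gaussian supremum over $2n$ points, in which $u_i$ is repeated $m_i$ times. Splitting these points into two groups of $n$ proves (9).

Now put $r=\nu_n+\mathfrak G_n(\mathcal W)+\sqrt{t/n}$. Because $(\nu_n/r)\mathcal F_r\subset\mathcal F_{\nu_n}$, we have $\varphi(r)\le r^2$. Fix a fold and let $\hat r^2$ be the supremum of the average of $f^2$ over $f\in\mathcal F_r$. Symmetrization and contraction give $\mathbb E\hat r^2\le r^2+C\varphi(r)\lesssim r^2$.

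Condition on the fold. Apply Lemma 5 to the set $\{(f(X_i))_i:f\in\mathcal F_r\}$, with $y_0=0$ and the maps $y\mapsto(w(W_i)y_i)_i$ for $w\in\mathcal W$. The set is symmetric and has diameter at most $2\sqrt n\,\hat r$. The maps are 1-Lipschitz, and (9) bounds the quantity $R$. Taking expectations,
$$\mathbb E\sup_{f\in\mathcal F_r,\,w\in\mathcal W}\Big|\frac1n\sum_i\gamma_if(X_i)w(W_i)\Big|\lesssim\varphi(r)+r\,\mathfrak G_n(\mathcal W)\lesssim r^2 .$$
By symmetrization and Lemma 4, with probability at least $1-2e^{-t}$ we have $|(\mathbb E_a-\mathbb E)[fw]|\le Cr^2$ on both folds, for all $f\in\mathcal F_r$ and $w\in\mathcal W$. Rescaling an arbitrary $f\in\mathcal H-\mathcal H$ into $\mathcal F_r$ gives
$$|(\mathbb E_a-\mathbb E)[fw]|\le Cr\max\{r,\|f\|\}\le\tfrac1{64}\|f\|^2+C'r^2 .$$
This proves (i).

For (ii), drop the offset and write $4fw=(f+w)^2-(f-w)^2$. Then apply symmetrization, contraction and the bounded differences inequality.

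For (iii), Bernstein's inequality and a union bound give $|(\mathbb E_a-\mathbb E)[fw]|\lesssim\|f\|\sqrt s+s$ for all $a,f,w$, where $s=(\log N_++t)/n$. The offset absorbs the first term at a cost $O(s)$. ∎

### B.1 Proof of Theorem 2 and Corollary 1

We may assume $t\le n$, since the error is at most 2. Apply Theorem 1 with $h^\dagger=h_0$, so that $B=0$, and take the infimum over $g^\dagger\in\mathcal G$. Some anchor satisfies $\mathbb E_1(h_j-h_0)^2\le\epsilon^2$, and then $\|h_j-h_0\|^2\lesssim\epsilon^2+\Omega$ by (6). Hence
$$\|\hat h-h_0\|^2\lesssim\rho^2+\epsilon^2+M+\Omega .$$
Given fold 1, the multipliers $g_i$ form a fixed set of at most $N_\epsilon$ functions. As $|Y-h_0|\le2$, symmetrization, contraction and bounded differences on fold 2 give
$$M\lesssim\mathfrak R_n(\mathcal G;N_\epsilon)+\sqrt{t/n}$$
with probability at least $1-\delta/2$. Parts (i) and (ii) of Lemma 1 now give the two forms of Theorem 2.

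In Corollary 1, $h_0$ is itself an anchor, and there are at most $N_-$ distinct multipliers $g_i$. Thus $M\lesssim\sqrt{(\log N_-+t)/n}$, and Lemma 1(iii) completes the proof. ∎

### B.2 Proof of Corollary 2

Lemma 6 and (4) give
$$\mathfrak G_n(\mathcal H)\lesssim n^{-1/\max\{2,p\}},\qquad\mathfrak G_n(\mathcal G)\lesssim n^{-1/\max\{2,q\}},$$
each with an extra factor $\log(en)$ if its exponent equals 2. Since $\varphi\le2\mathfrak G_n(\mathcal H)$, we may take $\nu_n\lesssim n^{-1/\max\{4,2p\}}$, with an extra factor $\sqrt{\log(en)}$ if $p=2$.

A subset of $\mathcal G$ of size at most $N_\epsilon$ has entropy $O(\min\{\epsilon^{-p},u^{-q}\})$ at scale $u$. By Lemma 6,
$$\mathfrak R_n(\mathcal G;N_\epsilon)\lesssim n^{-1/2}\int_0^1\min\{\epsilon^{-p/2},u^{-q/2}\}\,du .$$
The integral is $O(1)$ for $q<2$ and $O(\log(en))$ for $q=2$. For $q>2$, splitting it at $u=\epsilon^{p/q}$ bounds it by $C\epsilon^{p/q-p/2}$. In that case,
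$$n^{-1/2}\epsilon^{p/q-p/2}=\epsilon^{(\kappa-p+2p/q)/2}\le\epsilon^2,$$
because $\kappa\ge4+p-2p/q$. Insert these bounds into Theorem 2. If $\max\{p,q\}>2$, then $\kappa>4$, and $n^{-1/\kappa}$ absorbs every term that carries a logarithm. ∎

## C Proofs in Section 5.2

We may assume that $n$ exceeds a constant, since otherwise Theorem 3 is trivial. The definitions give
$$\epsilon^{-p}\le n\epsilon^2,\qquad k_\ell\asymp(x_\ell/\epsilon)^p,\qquad1\le x_\ell\lesssim1/\epsilon,\qquad\epsilon\le\tau_\ell\lesssim\epsilon^{1-\theta}.\tag{10}$$
In particular $\tau_\ell\le1$. Since $p(1-\theta)=4\theta$, we also have
$$\frac{\sqrt{k_\ell\,\tau_\ell^{-p}}}n\asymp\frac{\epsilon^{-p}x_\ell^{2\theta}}n\le\tau_\ell^2.\tag{11}$$

For a bounded function $w(X,Z)$, define $\mu_\ell(w)=\mathbb E[wK_\ell(X,\cdot)]\in\mathcal V_\ell$. The map $\mu_\ell$ is linear and satisfies
$$\langle\mu_\ell(w),f\rangle_\lambda=\mathbb E[wf]\quad(f\in\mathcal V_\ell),\qquad\|\mu_\ell(w)\|_\lambda\le\sqrt A\,\|w\|.\tag{12}$$
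The inequality follows from the identity and $\|f\|\le\sqrt A\|f\|_\lambda$.

**Lemma 2.** With probability at least $1-C/n$, for all $\ell_0\le\ell\le2\ell_0$ and all $w\in\mathcal W_\ell:=\pi_{\tau_\ell}\mathcal G-\pi_{\tau_\ell}\mathcal H$,
$$\big|U_\ell(w)-\|\mu_\ell(w)\|_\lambda^2\big|\le\tfrac12\|\mu_\ell(w)\|_\lambda^2+C\tau_\ell^2 .$$

*Proof.* **First step: sup-norm bounds.** By (10), there are $O(n^2)$ cubes over all the levels. A cube at level $\ell$ has probability at most $A/k_\ell$. By Bernstein's inequality, there is an event $\mathcal E$ of probability at least $1-C/n$ on which each such cube contains at most $C(n/k_\ell+\log n)$ points of fold 3.

Fix $\ell$ and $w\in\mathcal W_\ell$, and drop the index $\ell$. Put $\mu=\mu_\ell(w)$, $\hat\mu=\mathbb E_3[wK(X,\cdot)]$ and $D=\hat\mu-\mu$. Rescaling a fixed orthonormal polynomial basis shows that $|K(x,x')|\lesssim k$, and that $K(x,x')=0$ when $x$ and $x'$ lie in different cubes. As $|w|\le2$, we have $\|\mu\|_\infty\lesssim1$, and on $\mathcal E$,
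$$\|\mu\|_\infty+\|\hat\mu\|_\infty\le\Lambda:=C(1+k\log n/n).$$
Set $t=\log|\mathcal W_\ell|+\tau^{-p}\asymp\tau^{-p}$. By (10), $t\lesssim k$ and $t\log n\lesssim n$. Hence $\Lambda t/n\lesssim k/n$.

**Second step: the size of $D$.** Define
$$\mathcal B=\{f\in\mathcal V:\|f\|_\lambda\le\sqrt{k/n},\ \|f\|_\infty\le\Lambda\},\qquad \Xi=\sup_{f\in\mathcal B}\langle D,f\rangle_\lambda=\sup_{f\in\mathcal B}(\mathbb E_3-\mathbb E)[wf].$$
The expectation of $\|D\|_\lambda^2$ is at most $\mathbb E[w^2K(X,X)]/n\lesssim k/n$, so the expectation of $\Xi$ is $O(k/n)$. By Lemma 4, with probability at least $1-e^{-t}$,
$$\Xi\lesssim k/n+\sqrt{kt}/n+\Lambda t/n\lesssim k/n .$$
On $\mathcal E$, if $\|D\|_\lambda>\sqrt{k/n}$, then $\sqrt{k/n}\,D/\|D\|_\lambda$ lies in $\mathcal B$, and so $\sqrt{k/n}\,\|D\|_\lambda\le\Xi$. In either case $\|D\|_\lambda\lesssim\sqrt{k/n}$.

**Third step: the statistic.** We have $U(w)=\mathbb E_4[w\hat\mu]$ and $\mathbb E[w\hat\mu]=\langle\mu,\hat\mu\rangle_\lambda=\mathbb E_3[w\mu]$. Therefore
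$$U(w)-\|\mu\|_\lambda^2=(\mathbb E_3-\mathbb E)[w\mu]+(\mathbb E_4-\mathbb E)[w\hat\mu].$$
Apply Bernstein's inequality to both terms, conditioning on fold 3 for the second. Outside a further event of probability $4e^{-t}$,
$$\big|U(w)-\|\mu\|_\lambda^2\big|\le C\Big\{\big(\|\mu\|_\lambda+\sqrt{k/n}\big)\sqrt{\frac tn}+\frac{\Lambda t}n\Big\}\le\frac12\|\mu\|_\lambda^2+C'\Big\{\frac tn+\frac{\sqrt{kt}}n+\frac{kt\log n}{n^2}\Big\}.$$
By (10) and (11), the last braces are $O(\tau^2+\tau^4\log n)=O(\tau^2)$.

A union bound over $w$ and $\ell$ costs $5\sum_\ell\exp(-\tau_\ell^{-p})$. This is $O(1/n)$, because there are $O(\log n)$ levels and $\tau_\ell^{-p}\gtrsim\epsilon^{-p(1-\theta)}$, a positive power of $n$. ∎

### C.1 Proof of Theorem 3

Work on the event of Lemma 2. Let $h^\dagger=\pi_\epsilon h_0$ and $g^\dagger=\pi_\epsilon g_0$.

**The pair $(h^\dagger,g^\dagger)$ passes.** Assumption 3 gives $\mu_\ell(g_0-h_0)=0$. The function $w=\pi_{\tau_\ell}g^\dagger-\pi_{\tau_\ell}h^\dagger$ is within $O(\tau_\ell)$ of $g_0-h_0$ in $\|\cdot\|$. By (12), $\|\mu_\ell(w)\|_\lambda\lesssim\tau_\ell$. Lemma 2 then gives $U_\ell(w)\le C_*\tau_\ell^2$ for $C_*$ large enough.

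**Every passing pair has small bias.** If $(h,g)$ passes, Lemma 2 gives $\|\mu_\ell(\pi_{\tau_\ell}g-\pi_{\tau_\ell}h)\|_\lambda\lesssim\tau_\ell$. By (12), also $\|\mu_\ell(g-h)\|_\lambda\lesssim\tau_\ell$. Decompose $b=h^\dagger-h_0$ as
$$b=\sum_{\ell=\ell_0}^{2\ell_0}b_\ell+(b-\Pi_{2\ell_0}b),\qquad b_{\ell_0}=\Pi_{\ell_0}b,\qquad b_\ell=(\Pi_\ell-\Pi_{\ell-1})b\quad(\ell>\ell_0).$$
Each $b_\ell$ lies in $\mathcal V_\ell$. By $\|b\|_\lambda\le\epsilon$ and (5), we have $\|b_\ell\|_\lambda\lesssim\epsilon/x_\ell$, and the remainder has norm $O(\epsilon^2)$. So (12) gives
$$|\mathbb E[b(g-h)]|\lesssim\sum_\ell\frac\epsilon{x_\ell}\tau_\ell+\epsilon^2=\epsilon^2\Big(1+\sum_\ell x_\ell^{\theta-1}\Big)\lesssim\epsilon^2 .$$
Thus $B\lesssim\epsilon^2$. Apply Theorem 1 to the classes $\pi_\epsilon\mathcal H$ and $\pi_\epsilon\mathcal G$, with the anchor $h_j=h^\dagger$. Since $\|\mathcal T^*g^\dagger-h_0\|\le\epsilon$, we obtain
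$$\|\tilde h-h_0\|^2\lesssim\epsilon^2+M+\Omega .$$

**The stochastic terms.** Let $t=\log(4/\delta)$, and assume $t\le n$ as before. Lemma 1(iii) and (10) give $\Omega\lesssim\epsilon^2+t/n$.

Bound $M$ by the corresponding maximum $\bar M$ over all $g\in\pi_\epsilon\mathcal G$. Write each such $g$ as a telescoping sum along $0,\pi_1g,\pi_{1/2}g,\dots,g$, using the dyadic scales $u\in[\epsilon,1]$. The increments at scale $u$ are bounded by 2, have norm $O(u)$, and number at most $\exp(Cu^{-p})$. Bernstein's maximal inequality gives
$$\mathbb E\bar M\lesssim\sum_u\big(n^{-1/2}u^{1-p/2}+u^{-p}/n\big)\lesssim\epsilon^2,$$
with an extra factor $\log(en)$ if $p=2$. By bounded differences, $\bar M\le\mathbb E\bar M+C\sqrt{t/n}$ with probability at least $1-\delta/2$. Finally, $\epsilon=\max\{n^{-1/4},n^{-\alpha/(2\alpha+d)}\}$. ∎

## D Proofs in Section 5.3

**Lemma 3.** Let $Q,P_1,\dots,P_J$ share the same law of $X$. Suppose that the functions $\zeta_j=dP_j/dQ-1$ are orthogonal in $L_2(Q)$ and that $\mathbb E_Q\zeta_j^2\le\log(1+J)/n$. Suppose also that the least norm solution under each $P_j$ is at distance at least $\Delta$ from the one under $Q$. Then every estimator has error at least $\Delta/2$, with probability at least $1/4$, under one of these laws.

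*Proof.* Let $\bar P=J^{-1}\sum_jP_j^n$. By orthogonality,
$$\chi^2(\bar P,Q^n)=J^{-2}\sum_j\{(1+\mathbb E_Q\zeta_j^2)^n-1\}\le1 .$$
The total variation distance is thus at most $1/2$. Let $F$ be the event that the estimate is at distance less than $\Delta/2$ from the solution under $Q$. Then $Q^n(F^c)+\bar P(F)\ge1/2$, which proves the claim. ∎

### D.1 Three Constructions

Let $s_0,s_1,\dots$ be the Rademacher functions on $[0,1]$, which are independent uniform signs under Lebesgue measure. Take $Y\in\{-1,1\}$. Let $P_\circ$ be the law under which $X,Y,Z$ are independent and uniform. In each construction, $X$ and $Z$ have uniform marginals, and (2) identifies the stated solution as $h_0$.

**Construction I (weak instrument).** Let $0<\sigma\le1$. Draw $X$ uniformly. Set $Z=X$ with probability $\sigma$, and otherwise draw $Z$ independently and uniformly. Both $\mathcal T$ and $\mathcal T^*$ multiply mean-zero functions by $\sigma$. Under $Q$, let $Y$ be an independent uniform sign, so that $(h_0,g_0)=(0,0)$. For a mean-zero function $\phi$ with $|\phi|\le1$, define
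$$dP_\phi/dQ=1+\sigma^2Y\phi(Z).$$
Then $r_0=\sigma^2\phi$ and $(h_0,g_0)=(\sigma\phi,\phi)$. Take $\phi=us_j$ for $1\le j\le J$, with $0<u\le1$. The $\zeta_j$ are orthogonal, $\mathbb E_Q\zeta_j^2=u^2\sigma^4$, and $\Delta=u\sigma$.

**Construction II (hidden instrument).** Let $0<\sigma\le1/2$ and $0<u\le1$. Take $Q=P_\circ$, under which $(h_0,g_0)=(0,0)$, and
$$dP_j/dP_\circ=1+\sigma s_j(Z)\{s_0(X)+u\sigma Y\}.$$
Under $P_j$ we have $\mathcal T^*s_j=\sigma s_0$, $\mathcal Ts_0=\sigma s_j$ and $r_0=u\sigma^2s_j$. Hence $(h_0,g_0)=(u\sigma s_0,us_j)$. The $\zeta_j$ are orthogonal, $\mathbb E_Q\zeta_j^2\le2\sigma^2$, and $\Delta=u\sigma$.

**Construction III (hidden regressor).** Let $0<\sigma\le\tau\le1/4$, and define
$$\frac{dQ}{dP_\circ}=1+s_0(Z)\{\sigma s_0(X)+\sigma^2Y\},\qquad\frac{dP_j}{dP_\circ}=\frac{dQ}{dP_\circ}+\tau s_0(Z)s_j(X).$$
All these laws have $r_0=\sigma^2s_0$. Under $Q$, $(h_0,g_0)=(\sigma s_0,s_0)$. Under $P_j$, the function $v_j=\sigma s_0+\tau s_j$ satisfies $\mathcal T^*s_0=v_j$ and $\mathcal Tv_j=(\sigma^2+\tau^2)s_0$. Hence
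$$(h_0,g_0)=(\omega v_j,\ \omega s_0),\qquad\omega=\frac{\sigma^2}{\sigma^2+\tau^2}\le\frac12 .$$
Comparing coefficients of $s_0$, we may take $\Delta=\sigma/2$. Moreover,
$$\mathbb E_Q[\zeta_j\zeta_{j'}]=\tau^2\,\mathbb E_{P_\circ}\Big[\frac{s_j(X)s_{j'}(X)}{dQ/dP_\circ}\Big].$$
The denominator is at least $1/2$ and is independent of the numerator. So the $\zeta_j$ are orthogonal and $\mathbb E_Q\zeta_j^2\le2\tau^2$.

### D.2 Proof of Theorem 4

**Part (a).** In each construction, let $\mathcal H$ and $\mathcal G$ consist of the solutions and multipliers that occur. Apply Lemma 3 with the following choices.

- In I, take $J=N_--1$, $u=1$ and $\sigma^4=\min\{1,\log N_-/n\}$. Both classes have $N_-$ elements.
- In II, take $J=N_{\mathcal G}-1$, $u=1$ and $\sigma^2=\min\{1/4,\log N_{\mathcal G}/(2n)\}$. Here $|\mathcal H|=2$ and $|\mathcal G|=N_{\mathcal G}$.
- In III, take $J=N_{\mathcal H}-1$ and $\sigma^2=\tau^2=\min\{1/16,\log N_{\mathcal H}/(2n)\}$. Here $|\mathcal H|=N_{\mathcal H}$ and $|\mathcal G|=2$.

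The construction with the largest $\Delta$ proves (a).

**Part (b).** Define
$$\mathcal C_p=\{as_0+bs_j:\ j\ge1,\ |a|+|b|\le1,\ |b|\le(\log(1+j))^{-1/p}\}.$$
At most $\exp((2/u)^p)$ indices $j$ allow $|b|>u/2$, and each contributes a bounded two-dimensional set. All other elements are within $u/2$ of a multiple of $s_0$. Therefore $\log\mathcal N(u,\mathcal C_p)\lesssim u^{-p}$.

Take $\mathcal H=\mathcal C_p$ and $\mathcal G=\mathcal C_q$. For $x\ge1$, the integer $J(x)=\lceil e^x\rceil-1$ satisfies $x\le\log(1+J(x))\le2x$. Lemma 3 now gives the four exponents in $\kappa$.

- Use I with $J=1$, $u=1$ and $\sigma^4=(\log2)/n$. Then $\Delta\asymp n^{-1/4}$.
- Use III with $J=J(n)$, $\tau=1/4$ and $\sigma^2=(2n)^{-1/p}/16$. The solutions lie in $\mathcal C_p$ because $\omega\tau\le4\sigma^2\le(2n)^{-1/p}$. Then $\Delta\asymp n^{-1/(2p)}$.
- Use II with $J=J(n)$, $\sigma=1/2$ and $u=(2n)^{-1/q}$. The multipliers lie in $\mathcal C_q$, and $\Delta\asymp n^{-1/q}$.
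- If $q\le p$, then $4+p-2p/q\le2+p\le\max\{4,2p\}$, so nothing more is needed. If $q>p$, put $r=n^{-1/(4+p-2p/q)}$. Use I with $J=J(r^{-p})$, $u=2^{-1/p}r^{p/q}$ and $\sigma=r^{1-p/q}$. Realizability holds because $u\sigma=(2r^{-p})^{-1/p}$ and $u\le(2r^{-p})^{-1/q}$. Also $u^2\sigma^4\le r^{4-2p/q}=r^{-p}/n$. Then $\Delta\asymp r$.

**Part (c).** Use Construction I on $[0,1]^d$. Fix a nonzero smooth function $\psi$ with integral zero and compact support in the open cube, scaled to be sufficiently small. Lemma 3 with $J=1$, $\phi=\psi$ and $\sigma^4=(\log2)/n$ gives the bound $cn^{-1/4}$.

For the other exponent, divide the cube into $m$ equal subcubes with lower corners $z_i$. For $v\in\{-1,1\}^m$, put
$$\psi_v(x)=\sum_iv_i\psi(m^{1/d}(x-z_i)).$$
By the usual scaling of disjoint bumps, $m^{-1/p}\psi_v\in\mathcal H$ and $m^{-1/q}\psi_v\in\mathcal G$. Take $\phi=m^{-1/q}\psi_v$ and $\sigma=m^{1/q-1/p}\le1$, so that $h_0=m^{-1/p}\psi_v$.

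For $m\ge8$, the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides at least $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. The corresponding solutions are $cm^{-1/p}$-separated. Each law satisfies
$$\mathrm{KL}(P_\phi^n,Q^n)\le n\sigma^4\|\phi\|^2\le nm^{2/q-4/p}.$$
Choose the $d$-th power $m$ to be of order $n^{p/(4+p-2p/q)}$, with a large enough constant that $m\ge100$ and this divergence is at most $m/100$. By Fano's inequality, every test among these laws errs with probability at least
$$1-\frac{m/100+\log2}{(m/8)\log2}\ge\frac14$$
under one of them. The forced error is of order $m^{-1/p}\asymp n^{-1/(4+p-2p/q)}$. ∎

## E Proof in Section 6

### E.1 Proof of Proposition 1

Let $X=Z$ be uniform on $[0,1]$, and let $Y$ be an independent uniform sign. Put $a=\sqrt{\log J/n}$ and $r=\sqrt{a/2}$. Let $\mathcal H$ consist of the constants $0$ and $r$, and let $\mathcal G=\{0\}\cup\{(1+s_j)/2:1\le j\le J\}$. Assumptions 1–3 hold with $h_0=g_0=0$.

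The variables $\mathbb E_n[Ys_j]$ are independent averages of $n$ uniform signs. Since $a\to0$ and $na^2\to\infty$, the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1) shows that each exceeds $a$ with probability $\exp\{-(1+o(1))na^2/2\}=J^{-1/2+o(1)}$. Together with Hoeffding's inequality, this shows that with probability tending to one,
$$a\le\max_j\mathbb E_n[Ys_j]\le2a,\qquad\max_j|\mathbb E_ns_j|\le2a,\qquad|\mathbb E_nY|\le a/3 .$$
On this event, the objective of $\hat h_{\rm mn}$ at $h=0$ is at least $a/3$. At $h=r$, every nonzero multiplier contributes at most $-r/2+O(a)$, which is negative for large $n$. The objective at $h=r$ is therefore $r^2/2=a/4$. Hence $\hat h_{\rm mn}=r$. ∎

## F Auxiliary Lemmas

We use symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and the Bernstein and bounded differences inequalities in their standard forms (Boucheron et al., 2013). We also use the following published results.

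**Lemma 4 (Talagrand's inequality; Boucheron et al., 2013, Chapter 12).** Suppose $\|f\|_\infty\le b$ and $\|f\|\le v$ for all $f\in\mathcal F$. Let $\Xi=\sup_{f\in\mathcal F}|(\mathbb E_n-\mathbb E)f|$. With probability at least $1-e^{-t}$,
$$\Xi\le2\,\mathbb E\,\Xi+C\big(v\sqrt{t/n}+bt/n\big).$$

**Lemma 5 (Chain rule; Maurer, 2014, Theorem 2).** For $\mathsf Y\subset\mathbb R^n$, write $G(\mathsf Y)=\mathbb E\sup_{y\in\mathsf Y}\langle\gamma,y\rangle$. Let $\mathsf Y$ be finite, let $\Phi$ be a finite class of $L$-Lipschitz maps from $\mathsf Y$ to $\mathbb R^n$, and put
$$R=\sup_{y\ne y'}\ \mathbb E\sup_{\phi\in\Phi}\frac{\langle\gamma,\phi(y)-\phi(y')\rangle}{|y-y'|}.$$
Then, for every $y_0\in\mathsf Y$,
$$G(\Phi(\mathsf Y))\le C\,L\,G(\mathsf Y)+C\operatorname{diam}(\mathsf Y)\,R+G(\Phi(y_0)).$$

The constant in Lemma 5 is universal, so the bound extends to separable classes by taking suprema over finite subsets.

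**Lemma 6 (Dudley's entropy bound).** For a class $\mathcal F$ bounded by one, with sup-norm covering numbers $\mathcal N(u,\mathcal F)$,
$$\mathfrak R_n(\mathcal F)\lesssim\mathfrak G_n(\mathcal F)\lesssim\inf_{0\le v\le1}\Big\{v+n^{-1/2}\int_v^1\sqrt{\log(2\mathcal N(u,\mathcal F))}\,du\Big\}.$$
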